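# A Short Proof of a Superiorization Theorem for Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of a theorem of Zaslavski on dynamic string-averaging combined with subgradient steps in a Hilbert space. The finitely many mappings are nonexpansive, have a common fixed point, and satisfy a uniform distance-decrease condition. Every string contains a mapping with bounded range, and the string lengths, the reciprocals of the weights and the gaps between uses of a mapping are bounded. The step sizes are summable, and the convex objective is Lipschitz on a suitable ball. The theorem says that all fixed point residuals tend to zero, and that either the lower limit of the objective values is at most the constrained infimum, or the iterates are eventually strictly Fejér monotone with respect to the nearly optimal common fixed points. The proof applies one elementary inequality directly to the perturbed iterates. It needs neither a convergence theorem for exact iterates nor a perturbation resilience theorem.

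## 1. Introduction

By Banach's theorem [1], the iterates of a strict contraction of a complete metric space converge to its fixed point. Ostrowski [2] showed that summable errors do not spoil this convergence. Butnariu, Reich and Zaslavski [3] proved that, for nonexpansive mappings, convergence passes from exact orbits to orbits with summable errors. Superiorization [4] makes use of this stability by choosing the errors so as to lower an objective function.

String-averaging was introduced in [5], and its version with variable strings and weights was studied in [6]. For projections onto a boundedly regular family of convex sets, Censor and Zaslavski [7] proved that the superiorized iterates either converge to a constrained minimizer or are eventually strictly Fejér monotone with respect to a set of minimizers. Zaslavski [8, Theorem 5] obtained a counterpart for nonexpansive mappings satisfying assumption (A1) below. That result is restated here, at full strength, as Theorem 1.

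The only proof of it that we know in this generality is the one in [8]. It obtains the convergence of the residuals in three stages.

1. A theorem bounding the number of exact iterates that are not approximate solutions is quoted from a monograph [8, Theorem 2].
2. Two notions of approximate solution are compared [8, Lemma 1 and Theorem 3].
3. A stability theorem, proved by following an auxiliary exact orbit, carries the conclusion over to inexact iterates [8, Theorems 1 and 4].

We replace all three stages, including the quoted theorem, by Lemma 1, a telescoping sum and the triangle inequality. No auxiliary orbit is constructed, and no external result is used.

The ingredients have precedents. The closest is the treatment of string-averaging in Zaslavski's monographs [9,10], which we cite from memory. There, the largest displacement within an iteration is controlled by the decrease in the distance to a common fixed point. For projections, Bargetz, Reich and Zalas [11, Lemma 8 and Theorem 9] prove a quadratic analogue of our Lemma 1 and apply it over blocks of consecutive exact iterations. Absorbing summable errors into a distance inequality is the quasi-Fejér technique [12]. Inferring a small displacement from a small loss of distance goes back to Bruck and Reich [13]. Steps 1 and 4 of our proof are condensed from [8], and the computation in Step 4 is classical (compare [7, Lemma 5.2]). Our contribution is the shorter route to the theorem.

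The related results in [11,14,15] rely on the quadratic inequality (4) below. Example 1 shows that this inequality can fail under the assumptions of Theorem 1, so those results do not cover it.

## 2. The Dynamic String-Averaging Method

Let $X$ be a real Hilbert space, and let $B(x,r)$ denote the closed ball with center $x$ and radius $r$. Let $P_1,\dots,P_m:X\to X$ satisfy

$$\|P_i(u)-P_i(v)\|\le\|u-v\|,\qquad u,v\in X, \tag{1}$$

and suppose that $F=\bigcap_{i=1}^m\operatorname{Fix}(P_i)$ is nonempty. As in [8], we make the following assumption.

**(A1)** For all $R,\gamma>0$ there is $\delta(R,\gamma)>0$ such that

$$\|P_i(u)-z\|\le\|u-z\|-\delta(R,\gamma)$$

whenever $1\le i\le m$, $z\in\operatorname{Fix}(P_i)\cap B(0,R)$, $u\in B(0,R)$ and $\|u-P_i(u)\|\ge\gamma$.

A *string* is a nonempty finite sequence $t=(t_1,\dots,t_{p(t)})$ in $\{1,\dots,m\}$. Write $P[t]=P_{t_{p(t)}}\cdots P_{t_1}$.

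Fix $\Delta\in(0,1]$ and natural numbers $\bar q$ and $\bar N$. Let $\mathcal M_*$ consist of the pairs $(\Omega,w)$ in which $\Omega$ is a finite set of strings, $w$ is a function on $\Omega$ with $\sum_{t\in\Omega}w(t)=1$, and

$$p(t)\le\bar q,\qquad w(t)\ge\Delta\qquad\text{for all }t\in\Omega. \tag{2}$$

For such a pair, put

$$P_{\Omega,w}(y)=\sum_{t\in\Omega}w(t)P[t](y),\qquad y\in X.$$

We consider a sequence $\{(\Omega_k,w_k)\}_{k=1}^\infty\subset\mathcal M_*$ such that, for every $k\ge0$,

$$\text{each of }1,\dots,m\text{ occurs in a string of }\Omega_{k+1}\cup\dots\cup\Omega_{k+\bar N}. \tag{3}$$

**Example 1.** Projections onto nonempty closed convex sets satisfy, with $\rho=1$,

$$\|P(u)-z\|^2\le\|u-z\|^2-\rho\|u-P(u)\|^2,\qquad u\in X,\ z\in\operatorname{Fix}(P). \tag{4}$$

Now let $X=\mathbb R$ and $P(u)=-\sin u$. This mapping is nonexpansive, has bounded range, and fixes only $0$. It satisfies (A1), because $|u|-|\sin u|$ is continuous and positive on the compact set $\{u:|u|\le R,\ |u+\sin u|\ge\gamma\}$. However, (4) would give $\rho\le(u-\sin u)/(u+\sin u)$ for all $u>0$. Letting $u\to0$ shows that (4) fails for every $\rho>0$.

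## 3. Superiorization

Let $M>0$. Suppose that, for every $k\ge1$ and every $t\in\Omega_k$,

$$P_{t_j}(X)\subset B(0,M)\quad\text{for some }j\in\{1,\dots,p(t)\}. \tag{5}$$

In particular, $F\subset B(0,M)$. Let $L\ge1$, and let $f:X\to\mathbb R$ be a convex function with

$$|f(u)-f(v)|\le L\|u-v\|,\qquad u,v\in B(0,3M+1). \tag{6}$$

Then $\inf(f,F):=\inf\{f(z):z\in F\}$ is finite. As usual, $l\in\partial f(u)$ means that $\langle l,v-u\rangle\le f(v)-f(u)$ for all $v\in X$.

Let the step sizes $a_k\in(0,1]$ satisfy $A:=\sum_{k=0}^\infty a_k<\infty$. Starting from any $x_0\in X$, iteration $k\ge1$ of the algorithm is

$$l_{k-1}\in\partial f(x_{k-1}),\qquad y_k=x_{k-1}-a_{k-1}l_{k-1},\qquad x_k=P_{\Omega_k,w_k}(y_k). \tag{7}$$

**Theorem 1** (Zaslavski [8, Theorem 5])**.** *Under the assumptions of Sections 2 and 3, every sequence generated by (7) satisfies*

$$\lim_{k\to\infty}\|x_k-P_q(x_k)\|=0,\qquad q=1,\dots,m.$$

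*Moreover, at least one of the following statements is true.*

*(a) $\liminf_{k\to\infty}f(x_k)\le\inf(f,F)$.*

*(b) There are a natural number $k_0$ and $\delta_0>0$ such that*

$$\|x_k-x\|^2\le\|x_{k-1}-x\|^2-\delta_0a_{k-1}$$

*for all $k\ge k_0$ and all $x\in F$ with $f(x)\le\inf(f,F)+\delta_0$.*

## 4. An Auxiliary Result

Let $(\Omega,w)\in\mathcal M_*$ and $y\in X$. Each $t\in\Omega$ defines a *path* from $y$ to $P[t](y)$:

$$u_0=y,\qquad u_j=P_{t_j}(u_{j-1}),\quad j=1,\dots,p(t).$$

We call the pairs $(u_{j-1},u_j)$ *moves*. By (1), for every $z\in F$,

$$\text{the distance to }z\text{ does not increase along a path.} \tag{8}$$

**Lemma 1.** *For every $z\in F$ and every move $(u,v)$ of any of these paths,*

$$0\le\Delta\big(\|u-z\|-\|v-z\|\big)\le\|y-z\|-\|P_{\Omega,w}(y)-z\|.$$

**Proof.** Put $D_t=\|y-z\|-\|P[t](y)-z\|$, and let $\tau\in\Omega$ be a string whose path contains the move. By (8), every $D_t$ is nonnegative and $D_\tau\ge\|u-z\|-\|v-z\|\ge0$. The convexity of the norm and (2) give

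$$\|y-z\|-\|P_{\Omega,w}(y)-z\|\ge\sum_{t\in\Omega}w(t)D_t\ge\Delta D_\tau.\qquad\square$$

## 5. Proof of Theorem 1

Fix $z\in F$. The paths and moves of iteration $k$ are those defined by $(\Omega_k,w_k)$ and $y_k$. Let $\mu_k$ be the largest value of $\|u-v\|$ over these finitely many moves $(u,v)$.

*Step 1. The paths are bounded.* By (5), every path meets $B(0,M)\subset B(z,2M)$, and by (8) it ends in $B(z,2M)$. Hence $x_k\in B(z,2M)\subset B(0,3M)$ for $k\ge1$. For such $k$ and $\|h\|\le1$, (6) gives $\langle l_k,h\rangle\le f(x_k+h)-f(x_k)\le L$. Therefore

$$\|l_{k-1}\|\le L,\qquad\|y_k-x_{k-1}\|\le La_{k-1}\qquad(k\ge2). \tag{9}$$

By (8) and (9), the paths of all iterations $k\ge2$ lie in $B(z,2M+L)\subset B(0,R)$, where $R=3M+L$.

*Step 2. The moves become short.* Lemma 1 and (9) show that every move $(u,v)$ of iteration $k\ge2$ satisfies

$$0\le\Delta\big(\|u-z\|-\|v-z\|\big)\le\|x_{k-1}-z\|-\|x_k-z\|+La_{k-1}=:\sigma_k. \tag{10}$$

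The numbers $\sigma_k$ are thus nonnegative, and telescoping gives

$$\sum_{k=2}^\infty\sigma_k\le2M+LA. \tag{11}$$

By (A1) and (10), for every $\gamma>0$ and $k\ge2$,

$$\mu_k\ge\gamma\quad\Longrightarrow\quad\sigma_k\ge\Delta\,\delta(R,\gamma). \tag{12}$$

Since $\sigma_k\to0$, it follows that $\mu_k\to0$.

*Step 3. The residuals tend to zero.* For $k\ge2$ put $s_k=\bar q\mu_k+La_{k-1}$, so that $s_k\to0$. By (2) and (9), the ball $B(x_{k-1},s_k)$ contains every path of iteration $k$. Being convex, it also contains $x_k$. Consequently, for $k\ge1$, all paths of iterations $k+1,\dots,k+\bar N$ lie within distance $s_{k+1}+\dots+s_{k+\bar N}$ of $x_k$.

Given $q$, one of these paths contains a move $(u,P_q(u))$, by (3). Using (1), we obtain

$$\|x_k-P_q(x_k)\|\le\|x_k-P_q(u)\|+\|P_q(u)-P_q(x_k)\|\le2(s_{k+1}+\dots+s_{k+\bar N})\to0. \tag{13}$$

*Step 4. The alternative.* Suppose that (a) fails. Since $a_k\to0$, there are $\delta_0>0$ and $k_0\ge2$ such that

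$$f(x_{k-1})\ge\inf(f,F)+2\delta_0,\qquad L^2a_{k-1}\le\delta_0\qquad(k\ge k_0).$$

Let $k\ge k_0$, and let $x\in F$ satisfy $f(x)\le\inf(f,F)+\delta_0$. Lemma 1 with $x$ in place of $z$, the subgradient inequality and (9) yield

$$\begin{aligned}
\|x_k-x\|^2&\le\|x_{k-1}-a_{k-1}l_{k-1}-x\|^2\\
&\le\|x_{k-1}-x\|^2-2a_{k-1}\big(f(x_{k-1})-f(x)\big)+L^2a_{k-1}^2\\
&\le\|x_{k-1}-x\|^2-\delta_0a_{k-1}.
\end{aligned}$$

This is (b). $\square$

## 6. Two Consequences of the Proof

The first consequence is an explicit counterpart, for the superiorized iterates, of the counting theorem that [8] quotes for exact iterates. The bound does not depend on $x_0$ or on the choice of admissible strings and weights.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\varepsilon>0$ and $\delta=\delta\big(3M+L,\ \varepsilon/(4\bar q\bar N)\big)$. Then*

$$\operatorname{Card}\Big\{k\ge1:\max_{1\le q\le m}\|x_k-P_q(x_k)\|>\varepsilon\Big\}\le\bar N\left(\frac{2M+LA}{\Delta\delta}+\frac{4\bar NLA}{\varepsilon}\right).$$

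**Proof.** For each $k$ in this set, (13) gives $j\in\{k+1,\dots,k+\bar N\}$ with $s_j>\varepsilon/(2\bar N)$. Then $\mu_j>\varepsilon/(4\bar q\bar N)$ or $La_{j-1}>\varepsilon/(4\bar N)$. By (11) and (12), the first inequality holds for at most $(2M+LA)/(\Delta\delta)$ indices $j\ge2$. The second holds for at most $4\bar NLA/\varepsilon$ indices. Each $j$ arises from at most $\bar N$ values of $k$. $\square$

The stability theorem in [8] uses (1) to keep two orbits close to each other. Our proof follows a single orbit, so (1) can be weakened.

**Corollary 2.** *Theorem 1 remains true if (1) is replaced by uniform continuity of each $P_i$ on bounded sets, with all other assumptions, including (A1), retained.*

**Proof.** Inequality (1) was used only in (8) and (13). Property (8) also follows from (A1): it is trivial for a move with $P_i(u)=u$, and otherwise we take $\gamma=\|u-P_i(u)\|$ and a sufficiently large $R$. In (13), the points $u=u_k$ and $x_k$ lie in $B(0,3M+L)$, and both $\|x_k-u_k\|$ and $\|x_k-P_q(u_k)\|$ tend to zero. Uniform continuity gives $\|P_q(u_k)-P_q(x_k)\|\to0$, and hence $\|x_k-P_q(x_k)\|\to0$. $\square$

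## 7. Conclusions

The theorem of [8] can be proved, under its original assumptions, without first analyzing the unperturbed method. An iteration retains a fixed fraction of the distance decrease made by any one of its moves, and these decreases are summable over the iterations. Assumption (A1) then forces the moves to become short, which gives the convergence of the residuals. The alternative between (a) and (b) follows from the same lemma and the subgradient inequality.
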